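\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\op}{\overline{p}}
\newcommand{\od}{\overline{d}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}

\title{A Dual Attainment Result for Robust Optimization\\with Degenerate Expectation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
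\maketitle

\begin{abstract}
This paper studies duality for maximization over martingale measures under finitely many expectation constraints which are only known to be feasible. Miller (2016) stated that feasibility rules out a duality gap. We show that this fails already for two call options. We then prove that feasibility does give strong duality, together with an optimal super-hedge valid on every path, for all Lipschitz path-dependent pay-offs and any number of assets and dates. The constraints may be piecewise affine European pay-offs on a polytope, or single-asset calls on the orthant. On a polytope the static positions are bounded uniformly in the quotes and in the number of monitoring dates, and the associated linear programs converge at first order. On the half-line we give a necessary and sufficient condition for arbitrary piecewise affine European constraints. Two converse results limit how far the class of constraints can be enlarged.
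\end{abstract}

\noindent\textbf{Key words.} Robust optimization, expectation constraints, super-replication, dual attainment, error bounds.

\noindent\textbf{AMS subject classifications.} 91G20, 90C46, 60G42, 90C05.

\section{Introduction}

This paper asks when the model-free upper price of a derivative, given finitely many option quotes, is the cost of an actual super-hedge. The answer is classical when the quotes lie in the interior of the set of consistent prices. We are concerned with the boundary, where some butterfly or calendar spread may cost nothing, and with estimates that remain valid as the quotes approach it.

We use the formulation of Miller \cite{Miller}, extended to $N$ assets. The state space $C\subset\R^N$ is either a polytope (compact and convex) or the orthant $[0,\infty)^N$. Let $\cQ$ be the set of laws of $C$-valued martingales $(X_k)_{k=0}^n$ started at $x_0$. Fix a memory $d\ge0$ and past values $X_k=x_k\in C$ for $k<0$. For continuous $f_k:C^{d+1}\to\R$ and $g_k:C^{d+1}\to\R^{p_k}$ of at most linear growth, put $p:=\sum_kp_k$ and
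\[
F(X):=\sum_{k=1}^nf_k(X_k,\ldots,X_{k-d}),\qquad G(\Q):=\left(\E^\Q[g_k(X_k,\ldots,X_{k-d})]\right)_{k=1}^n\in\R^p.
\]
Taking $d\ge n-1$ allows arbitrary path dependence. Given quotes $b=(b_1,\ldots,b_n)\in\R^p$, the pricing problem is
\begin{equation}\label{eq:P}
\op:=\sup\left\{\E^\Q[F]:\Q\in\cQ,\ G(\Q)\ge b\right\}.
\end{equation}
A law with $G(\Q)\ge b$ is called \emph{feasible}. A bid-ask spread, or an exact price, is a pair of constraints. With $\phi_{n+1}:=0$, the hedging problem is
\begin{equation}\label{eq:D}
\begin{array}{rcl}
\od:=&\inf\limits_{\lambda,\phi}&\phi_1(x_0,x_0,\ldots,x_{1-d})\\
&\text{s.t.}&\lambda\in[0,\infty)^p,\quad h_k=f_k+\lambda_k\cdot(g_k-b_k),\\
&&\phi_k(y_k,\ldots,y_{k-d})\ge h_k(y_k,\ldots,y_{k-d})+\phi_{k+1}(y_k,y_k,\ldots,y_{k-d+1}),\\
&&\phi_k\text{ is continuous on }C^{d+1}\text{ and concave in }y_k,\quad 1\le k\le n.
\end{array}
\end{equation}
(For $d=0$ the objective is $\phi_1(x_0)$ and the last term is $\phi_{k+1}(y_k)$.) A pair $(\lambda,\phi)$ satisfying these conditions is \emph{admissible}, and its objective value is its \emph{cost}.

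Theorem~1 of \cite{Miller} states, for $N=1$, that $\op\le\od$, with equality whenever a feasible law exists. The inequality is correct, but the equality is false in general (Section~\ref{sec:gap}). Its proof appeals to Slater's condition for affine constraints, which also requires a feasible point in the relative interior of the domain. We identify constraints for which that requirement can be dropped, and obtain a stronger conclusion for them.

Write $|\cdot|$ for the $\ell^1$ norm. A function is \emph{piecewise affine} if it is continuous and is affine on each of finitely many polyhedra covering its domain. A constraint, meaning a component of some $g_k$, is \emph{vanilla} if it is a piecewise affine function of $y_k$ alone. Calls, puts, baskets, spreads and best-of options are vanilla. For Lipschitz $F$ we fix $L_k$ with $|F(y)-F(y')|\le\sum_{k=1}^nL_k|y_k-y_k'|$, and set $L:=\sum_kL_k$.

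Our main result is as follows.

\begin{thm}\label{thm:main}
Let all $f_k$ and $g_k$ be Lipschitz. Call a constraint \emph{exempt} if
\begin{itemize}
\item[(A)] $C$ is a polytope and the constraint is vanilla, or
\item[(B)] $C=[0,\infty)^N$ and the constraint is a single-asset call $\pm(y_k^i-K)^+$ with $K\ge0$.
\end{itemize}
Suppose some feasible law satisfies each non-exempt constraint strictly. Then $\op=\od$, and the infimum in \eqref{eq:D} is attained with Lipschitz functions $\phi_k$.

If $C$ is a polytope and all constraints are vanilla, the minimizer can be chosen with
\[
\|\lambda\|_\infty\le HL.
\]
The constant $H$ depends only on $C$ and on the ordered list of those $g_k$ with $p_k>0$. It does not depend on $b$, $x_0$, $F$, $d$ or $n$.
\end{thm}

When all constraints are exempt, the only assumption on the quotes is feasibility. Taking for $\Delta_k$ a bounded supergradient of $\phi_k(\cdot,X_{k-1},\ldots,X_{k-d})$ at $X_{k-1}$ and summing the inequalities in \eqref{eq:D}, we obtain
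\[
\op-\sum_k\lambda_k\cdot(g_k-b_k)+\sum_k\Delta_k\cdot(X_k-X_{k-1})\ge F
\]
on every path in $C$, including the paths that no feasible law can reach.

For general vanilla constraints on the half-line a gap can occur. A single call option detects it.

\begin{thm}\label{thm:half}
Let $C=[0,\infty)$, let all constraints be vanilla, and suppose a feasible law exists. Choose $R>x_0$ such that every $g_k$ is affine on $[R,\infty)$. Let $r\in\{0,\ldots,n\}$ be the last date at which $X_r\le R$ almost surely under every feasible law. The following are equivalent:
\begin{itemize}
\item[(i)] $\od=0$ for the pay-off $F=(X_r-R)^+$;
\item[(ii)] $\op=\od$ for all Lipschitz $f_1,\ldots,f_n$;
\item[(iii)] $\op=\od$ and \eqref{eq:D} has a minimizer, for all Lipschitz $f_1,\ldots,f_n$.
\end{itemize}
\end{thm}

Both requirements in the definition of a vanilla constraint are needed, in the following sense.

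\begin{thm}\label{thm:converse}
\begin{itemize}
\item[(a)] Let $C$ be a polytope, $n=1$, $d=0$, and let the only quote be an exact price for a convex Lipschitz pay-off $\gamma$. Suppose there is $H$ such that, for every $x_0$, every feasible price and every $1$-Lipschitz $f_1$, some admissible pair has cost $\op$ and $\|\lambda\|_\infty\le H$. Then $\gamma$ is piecewise affine.
\item[(b)] Let $C=[0,1]$, $n=2$, $d=1$, and let $\gamma(y_2,y_1)$ be piecewise affine but not of the form $\gamma_1(y_1)+\gamma_2(y_2)$. There exist $x_0$ and feasible exact prices for $\gamma$ and five calls such that, for $F=|X_1-x_0|$, no admissible pair has cost $\op$.
\end{itemize}
\end{thm}

Pathwise super-hedging duality has a large literature. The description of hedges by iterated concave envelopes comes from Kahal\'e \cite{Kahale} and \cite{Miller}. Equality of the two values is known under compactness, for instance when an option of superlinear growth is traded \cite{ABPS,CKT}. In case (A), therefore, the new assertions are attainment and the uniform bound. Optimal hedges are known to exist under no-arbitrage conditions \cite{BN,BYZ} which, when all paths are allowed, exclude a free butterfly spread. Recent results for related moment problems also assume interiority \cite{CMS,KNS}. The closest result under feasibility alone is that of Burzoni, Frittelli, Hou, Maggis and Ob{\l}\'oj \cite[Theorem~2.4]{BFHMO}. It allows measurable data, but its hedge is only required to work on paths charged by feasible laws. That hedging on all paths can cost strictly more is shown there and in \cite{BFM}, and the effect of mass escaping to infinity goes back to \cite{DH}. One-period problems in which the claim is also piecewise affine are treated in \cite{NPX}. Finiteness of the set of quotes matters: with whole marginals prescribed, attainment fails for Lipschitz pay-offs \cite{BHP}, and for $N\ge2$ the value is discontinuous in the marginals \cite{BJ}.

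Our main tool is an error bound of Hoffman type \cite{Hoffman} for martingales. A martingale which misses the quotes by $\varepsilon$ can be coupled with one which meets them and lies within $O(\varepsilon)$ of it in $L^1$ (Propositions~\ref{prop:poly} and~\ref{prop:half}). Passing from such a bound to multipliers is the classical exact penalty principle \cite{Clarke}. It is used in this way for constrained transport in \cite{CMK}, where the bound is a hypothesis.

The uniform bound also bears on the finite-dimensional approximation, whose convergence was left open in \cite{Miller}. Let $\Lambda\subset C$ be a finite mesh containing the initial data, such that each point of $C$ is a convex combination of mesh points within distance $\varepsilon$ of it. Let $\od_\Lambda$ be the value of the linear program obtained from \eqref{eq:D} by restricting each $\phi_k$ to $\Lambda^{d+1}$ and adding the constraint $\|\lambda\|_\infty\le HL$. Here a function on $\Lambda$ is called concave if it has a concave extension. The mesh need not contain the strikes.

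\begin{cor}\label{cor}
Let $C$ be a polytope, the $f_k$ Lipschitz and all constraints vanilla. On the set of all feasible quotes, $b\mapsto\op$ is $HL$-Lipschitz, and $0\le\op-\od_\Lambda\le c\varepsilon$ with $c$ independent of $b$ and $\Lambda$.
\end{cor}

\section{Some Examples and Counterexamples}

Define the calibration error of $\Q\in\cQ$ by $\err(\Q):=|(b-G(\Q))^+|$. By Lemma~\ref{lem:weak} below, every admissible pair satisfies
\begin{equation}\label{eq:test}
\E^\Q[F]\le\operatorname{cost}(\lambda,\phi)+\|\lambda\|_\infty\err(\Q)\qquad\text{for all }\Q\in\cQ.
\end{equation}
In particular, $\od\ge\limsup_m\E^{\Q_m}[F]$ whenever $\err(\Q_m)\to0$.

\subsection{A Duality Gap with Two Call Options}\label{sec:gap}

Take $C=[0,\infty)$, $n=2$, $d=1$ and $x_0=1$. Quote the call with strike $1$ at exactly $1/2$ for both dates, and let
\[
F=(X_1-1)^+(1-X_2)^+.
\]
All data are continuous and bounded above on $C^2$ by affine functions, as \cite{Miller} requires. The law with $X_1=X_2\in\{0,2\}$ is feasible. Under any feasible law the two puts with strike $1$ have the same price. Jensen's inequality then forces $\E[(1-X_2)^+\mid X_1]=(1-X_1)^+$, so $\op=0$.

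For $m\ge2$ put $q=1/(2m-2)$. Let $X_1=m$ with probability $q$, and $X_1=(m-2)/(2m-3)$ otherwise. From $m$ the process moves to $0$ or $2m$ with equal probabilities; from the other point it does not move. This martingale prices the calls at $1/2$ and $1/2+q/2$, and gives $\E[F]=1/4$. Letting $m\to\infty$, we find $\od\ge1/4>\op$. So the equality stated in \cite{Miller} fails, and Lipschitz cannot be weakened to continuous in case (B).

\subsection{Forward-Starting Calls and Gamma Swaps}

Suppose $C=[0,\infty)$ and only calls are quoted. The forward-starting call $(X_2-X_1)^+$ is Lipschitz. By Theorem~\ref{thm:main} it has an optimal super-hedge and sub-hedge, without a gap, for all feasible bid-ask quotes.

Equality of values extends to continuous $f_k$ which are positively homogeneous of degree one. Approximate $f_k$ from above on the unit simplex by a Lipschitz function and extend homogeneously. This gives Lipschitz $f^\varepsilon_k$ with $f_k\le f_k^\varepsilon\le f_k+\varepsilon|\cdot|$, and hence
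\[
\od(f)\le\od(f^\varepsilon)=\op(f^\varepsilon)\le\op(f)+O(\varepsilon).
\]
This covers the modified gamma swap $f_k=(y_k\wedge y_{k-1})\log^2(y_k/y_{k-1})$ of \cite{Miller}, extended by continuity to the closed quadrant.

\subsection{Spread Options on an Unbounded State Space}

Take $C=[0,\infty)$, $n=1$, $x_0=1$ and $F=(X_1-2)^+$. Quote only the call spread $(y-2)^+\wedge1$, at price zero. Then $\op=0$. The laws with mass $1/m$ at $m$ and the rest at $0$ give $\od\ge1$. Thus condition (i) of Theorem~\ref{thm:half} can fail.

Next take $C=[0,\infty)^2$ with coordinates $(s,t)$, $n=1$ and $x_0=(1/3,1/3)$. Quote $(s-t-1)^+$ and $(t-s-1)^+$ at $0$, and quote $(2s-t-1)^+$ and $(2t-s-1)^+$ at $1/3$. The first two quotes force $|s-t|\le1$. On that strip $(2s-t-1)^+\le s$, with equality exactly when $s=0$ or $s=t+1$, and symmetrically. So the only feasible law is uniform on $(0,0),(1,0),(0,1)$, and $\op=0$ for $F=(s-1)^+$. The laws with mass $1/(3m)$ at $(m,m)$ and the rest at the origin give $\od\ge1/3$. Case (B) therefore does not extend to calls on linear combinations of assets.

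\subsection{Square-Root Pay-offs}

Take $C=[0,2]$, $n=1$, $x_0=1/2$ and $F=\sqrt{(X_1-1)^+}$, and quote the call with strike $1$ at zero. Then $\op=0$, while the martingale law on $\{0,1+t\}$ has $\E[F]/\err=t^{-1/2}$. By \eqref{eq:test}, no admissible pair has cost $\op$. So Lipschitz cannot be weakened to continuous in case (A) either.

Finally, take $C=[0,\infty)$, $n=1$, $x_0=1$ and the Lipschitz pay-off $F=\sqrt{1+(X_1-2)^+}-1$. Quote the calls with strikes $1$ and $2$ at $1/2+\varepsilon$ and $1/2$. Feasible laws give $\{X_1>2\}$ mass at most $\varepsilon$, so $\op\le\sqrt{\varepsilon/2}$ by the Cauchy--Schwarz inequality. Placing mass $\varepsilon$ at $2+1/(2\varepsilon)$ and the rest in $[0,1]$ shows that $\op\sim\sqrt{\varepsilon/2}$ as $\varepsilon\downarrow0$. This is not Lipschitz in $\varepsilon$, so by \eqref{eq:test} there is no uniform bound on $\lambda$ in case (B).

\section{Proofs of the Main Results}

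The argument has three parts.
\begin{enumerate}
\item Duality with attainment follows if every martingale can be recalibrated at a cost proportional to its calibration error.
\item On a polytope, we recalibrate the assets and the conditional option prices together, one maturity at a time.
\item On the half-line, we first move the martingale onto a face of $\cQ$ containing the feasible laws, and then remove the remaining error by mixing.
\end{enumerate}

We use Hoffman's theorem \cite{Hoffman} in the following form. For each matrix $M$ there is $\kappa$ such that, for all $u$ and all $a$ for which $P_a=\{w:Mw\le a\}$ is non-empty, $\dist(u,P_a)\le\kappa|(Mu-a)^+|$.

All filtrations are trivial at time $0$. We write $G(X)$ and $\err(X)$ for the values at the law of $X$.

\subsection{Duality for a Fixed Static Position}

For $\lambda\ge0$ let
\[
D(\lambda):=\sup_{\Q\in\cQ}\left\{\E^\Q[F]+\lambda\cdot(G(\Q)-b)\right\}\ge\op.
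\]
Lemmas~\ref{lem:weak} and~\ref{lem:strong} follow \cite[Section~3]{Miller}, with a Lipschitz estimate added.

\begin{lem}\label{lem:weak}
Every admissible pair $(\lambda,\phi)$ has cost at least $D(\lambda)$.
\end{lem}

\begin{proof}
Fix $\Q\in\cQ$ and let $\rho_k:=\E[\sum_{j\ge k}h_j(X_j,\ldots,X_{j-d})\mid\cF_{k-1}]$. We claim that $\rho_k\le\phi_k(X_{k-1},X_{k-1},\ldots,X_{k-d})$. This is trivial for $k=n+1$. If it holds for $k+1$, then
\[
h_k(X_k,\ldots,X_{k-d})+\rho_{k+1}\le\phi_k(X_k,\ldots,X_{k-d}),
\]
and the conditional Jensen inequality in the first variable gives the claim for $k$. Take $k=1$.
\end{proof}

The next lemma changes a conditional mean without leaving a given set. For convex $S$ it is a coupling form of Laraki's theorem \cite{Laraki} that convexification on a polytope preserves Lipschitz continuity uniformly. We will also need it for non-convex $S$.

\begin{lem}\label{lem:move}
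For each finite union of polytopes $S$ there is $H_S$ with the following property. Let $W$ be an $S$-valued random variable, $\cA$ a $\sigma$-field, and $Z=\E[W\mid\cA]$. Let $Z'$ be $\cA$-measurable with values in $\conv S$, and let $U$ be uniform on $[0,1]$ and independent of $\cA\vee\sigma(W)$. Then there is an $S$-valued, $\cA\vee\sigma(W,U)$-measurable $W'$ with
\[
\E[W'\mid\cA]=Z',\qquad\E|W-W'|\le H_S\,\E|Z-Z'|.
\]
\end{lem}

\begin{proof}
Write $S$ as a finite union of simplices, and let $V$ be the set of all their vertices. Let $(\beta_v)_{v\in V}$ be the barycentric coordinates of $W$ in the first simplex containing it, extended by zero. Put $w_v:=\E[\beta_v\mid\cA]$, so that $\sum_vw_vv=Z$.

Let $w'$ be the Euclidean projection of $w$ onto the set of probability vectors $u$ with $\sum_vu_vv=Z'$. By Hoffman's theorem this set depends continuously on $Z'$, so $w'$ is $\cA$-measurable. The same theorem gives $|w-w'|\le\kappa|Z-Z'|$, with $\kappa$ depending only on $V$. Define
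\[
\theta_v:=1\wedge\frac{w'_v}{w_v},\qquad m:=\sum_v\theta_v\beta_v,\qquad\rho:=\sum_v(w'_v-w_v)^+=\tfrac12|w-w'|,
\]
where $\theta_v:=1$ if $w_v=0$. Then $\E[1-m\mid\cA]=\rho$.

Use $U$ to randomize as follows. With probability $m$, let $W'$ equal $\widehat W:=m^{-1}\sum_v\theta_v\beta_vv$, which lies in the same simplex as $W$. Otherwise let $W'$ be a vertex, chosen with probabilities $(w'_v-w_v)^+/\rho$. The second case has probability zero on $\{\rho=0\}$. We obtain
\[
\E[W'\mid\cA]=\sum_v(w_v\wedge w'_v)v+\sum_v(w'_v-w_v)^+v=Z'.
\]
Since $\sum_v\beta_v(v-W)=0$,
\[
m|\widehat W-W|=\Big|\sum_v(1-\theta_v)\beta_v(v-W)\Big|\le(1-m)\diam S.
\]
Hence $\E[|W-W'|\mid\cA]\le2\rho\diam S$, and $H_S=\kappa\diam S$ will do.
\end{proof}

\begin{lem}\label{lem:strong}
Let the $f_k$ and $g_k$ be Lipschitz and $\lambda\ge0$. There are Lipschitz $\phi_k$ such that $(\lambda,\phi)$ is admissible with cost $D(\lambda)$. Their Lipschitz constants are bounded in terms of $C$, $n$ and the Lipschitz constants of the $h_k$.
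\end{lem}

\begin{proof}
Going backwards in $k$, let $\psi_k$ be the right-hand side of the inequality for $\phi_k$ in \eqref{eq:D}. For $y\in C$ and $z\in C^d$, let $\phi_k(y,z)$ be the supremum of $\E[\psi_k(\xi,z)]$ over all $\xi$ with mean $y$ taking finitely many values in $C$. If $\psi_k$ is Lipschitz, it has an affine majorant. So $\phi_k$ is finite, concave in $y$, Lipschitz in $z$, and at least $\psi_k$.

To see that $\phi_k$ is Lipschitz in $y$, it suffices to turn $\xi$ into a finitely-valued $\xi'$ in $C$ with mean $y'$ and $\E|\xi-\xi'|\le H_C|y-y'|$. On a polytope, the construction of Lemma~\ref{lem:move} with trivial $\cA$ does this. On the orthant, multiply $\xi^i$ by $y'^i/y^i$ if $y'^i<y^i$, and add $y'^i-y^i$ to it otherwise; then $H_C=1$.

Now start at $x_0$ and choose an $\varepsilon$-optimal $\xi$ as the next step from each of the finitely many histories reached. The resulting martingale has $\E[\sum_kh_k]\ge\phi_1(x_0,x_0,\ldots,x_{1-d})-n\varepsilon$. So the cost is at most $D(\lambda)$, and Lemma~\ref{lem:weak} gives equality.
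\end{proof}

\subsection{From Recalibration to Dual Attainment}

Say that a system of constraints admits \emph{recalibration with constant $H$} if the following holds. Let $X$ be a $C$-valued martingale started at $x_0$ on any filtered probability space. Then, on the product with an independent filtered space, there is a $C$-valued martingale $Y$ with feasible law and
\[
\E|X_n-Y_n|\le H\err(X).
\]
Since $X-Y$ is a martingale in the product filtration, the same bound holds at every earlier date.

\begin{lem}\label{lem:penalty}
Let the $f_k$ and $g_k$ be Lipschitz, and split the constraints into $G'\ge b'$ and $G''\ge b''$. Suppose the first group admits recalibration with constant $H$, and some feasible law satisfies the second group strictly. Then $\op=\od$, and \eqref{eq:D} has a minimizer with Lipschitz $\phi_k$. If the second group is empty, we may take $\|\lambda\|_\infty\le HL$.
\end{lem}

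\begin{proof}
We use the following observation twice. Let $\Phi$ and $\Psi$ be affine maps from a convex set to $\R$ and $\R^m$, with $\Phi\le a+M|\Psi^-|$. Then $\Phi+\lambda\cdot\Psi\le a$ for some $\lambda\in[0,M]^m$. Indeed, $-M|\Psi^-|=\min_{\lambda\in[0,M]^m}\lambda\cdot\Psi$. The cube is compact and convex and the range of $(\Phi,\Psi)$ is convex, so the minimax theorem \cite{Sion} lets us exchange this minimum with the supremum over that range.

Let $\cQ':=\{\Q\in\cQ:G'(\Q)\ge b'\}$. Let $\Q^\circ$ be feasible with slack at least $\eta>0$ in each constraint of the second group. For $\Q\in\cQ'$ put $t:=1\wedge(\err(\Q)/\eta)$. Then $(1-t)\Q+t\Q^\circ$ is feasible. As $\E^\Q[F]$ is bounded on $\cQ$, we get $\E^\Q[F]\le\op+M\err(\Q)$ on $\cQ'$ for some $M$. The observation gives $\lambda''\ge0$ such that the Lipschitz pay-off $\widetilde F:=F+\lambda''\cdot(g''-b'')$ has expectation at most $\op$ on $\cQ'$.

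Let $\widetilde L$ be the constant $L$ for $\widetilde F$. Recalibration gives
\[
\E^\Q[\widetilde F]\le\op+H\widetilde L\,|(b'-G'(\Q))^+|\qquad\text{for all }\Q\in\cQ.
\]
The observation now gives $\lambda'\ge0$ with $\|\lambda'\|_\infty\le H\widetilde L$ and $D(\lambda',\lambda'')\le\op$. Lemmas~\ref{lem:weak} and~\ref{lem:strong} complete the proof.
\end{proof}

\subsection{Recalibration on a Polytope}

Adjoining the conditional expectations of the constraints to the state is a familiar device in constrained control; see \cite{BNstate}. For vanilla constraints the enlarged state spaces are polytopes, so Lemma~\ref{lem:move} applies.

\begin{prop}\label{prop:poly}
On a polytope, every feasible system of vanilla constraints admits recalibration. The constant depends only on $C$ and the ordered list of those $g_k$ with $p_k>0$.
\end{prop}

\begin{proof}
Let $t_1<\cdots<t_q=n$ consist of $n$ and the dates with $p_k>0$. Put $t_0:=0$ and $\gamma_j:=g_{t_j}$; the vector $\gamma_q$ may be empty. Starting from $\Gamma_q:=C$, define
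\[
S_j:=\{(y,\gamma_j(y),c):(y,c)\in\Gamma_j\},\qquad\Gamma_{j-1}:=\conv S_j,\qquad j=q,\ldots,1,
\]
where the block $c$ is absent for $j=q$. If $\Gamma_j$ is a polytope, then $S_j$ is a finite union of polytopes, because $\gamma_j$ is piecewise affine. By induction every $\Gamma_j$ is a polytope.

Given $X$, adjoin independent uniform variables $U_1,\ldots,U_n$ and let $\cG_k:=\cF_k\vee\sigma(U_1,\ldots,U_k)$. Put
\[
c_j:=\E\left[(\gamma_i(X_{t_i}))_{i>j}\mid\cF_{t_j}\right],\qquad Z_j:=(X_{t_j},c_j),\qquad W_j:=(X_{t_j},\gamma_j(X_{t_j}),c_j).
\]
Then $\E[W_j\mid\cG_{t_{j-1}}]=Z_{j-1}$, and backward induction shows that $Z_j\in\Gamma_j$ and $W_j\in S_j$ almost surely. In particular $Z_0=(x_0,G(X))\in\Gamma_0$.

Applying this to a feasible martingale shows that $\{(y,c)\in\Gamma_0:y=x_0,\ c\ge b\}$ is non-empty. The data $x_0$ and $b$ enter only the right-hand side of this linear system. By Hoffman's theorem it has a solution $Z'_0=(x_0,c'_0)$ with
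\[
|Z_0-Z'_0|\le\kappa_0\err(X),
\]
where $\kappa_0$ depends only on $\Gamma_0$.

Suppose a $\cG_{t_{j-1}}$-measurable $Z'_{j-1}\in\Gamma_{j-1}$ has been constructed. Apply Lemma~\ref{lem:move} to $S_j$, $W_j$, $\cG_{t_{j-1}}$, $Z'_{j-1}$ and $U_{t_j}$. Its output lies in $S_j$, so it has the form
\[
W'_j=(Y_{t_j},\gamma_j(Y_{t_j}),c'_j),\qquad Z'_j:=(Y_{t_j},c'_j)\in\Gamma_j.
\]
It is $\cG_{t_j}$-measurable and satisfies
\[
\E[W'_j\mid\cG_{t_{j-1}}]=Z'_{j-1},\qquad\E|Z_j-Z'_j|\le H_{S_j}\E|Z_{j-1}-Z'_{j-1}|.
\]
The first block of this identity shows that $Y_k:=\E[Y_n\mid\cG_k]$ extends $(Y_{t_j})$ to a $C$-valued martingale started at $x_0$. The other blocks and the tower property give $G(Y)=c'_0\ge b$. Finally,
\[
\E|X_n-Y_n|\le\kappa_0H_{S_1}\cdots H_{S_q}\err(X).
\]
For a given list of non-empty $g_k$, this constant takes one of two values, according to whether $p_n=0$. Let $H$ be the larger.
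\end{proof}

\subsection{Recalibration on the Half-Line}

We now work in the setting of Theorem~\ref{thm:half}. The sets $\Gamma_j$ above need not be closed here, and we argue differently.

Fix a finite set $B\subset[0,R]$ containing $0$, $R$ and all kinks of the $g_k$. Let $\cV$ be the finite-dimensional space of piecewise affine functions on $[0,\infty)$ with kinks in $B$. Suppose $\psi\in\cV$ has slope $\sigma$ on $[R,\infty)$. The hypograph of its concave envelope $\widehat\psi$ is the polyhedron generated by the points $(z,\psi(z))$, $z\in B$, and the directions $(1,\sigma)$ and $(0,-1)$. Thus $\widehat\psi\in\cV$, its slope on $[R,\infty)$ is $\sigma$, and it agrees with $\psi$ at $0$ and at each kink of $\widehat\psi$.

\begin{lem}\label{lem:step}
Let $\psi\in\cV$. Assume either that $I=[0,R]$ and $\widehat\psi$ has a kink at $R$, or that $I=[0,\infty)$ and $\widehat\psi=\psi$ on $[R,\infty)$. There is a constant $c$ with the following property. Let $\xi\ge0$ be integrable and $x=\E[\xi\mid\cA]$. Let $y$ be integrable, $\cA$-measurable and $I$-valued, and let $U$ be uniform and independent of $\cA\vee\sigma(\xi)$. Then there is an $I$-valued, $\cA\vee\sigma(\xi,U)$-measurable $\xi'$ with
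\[
\E[\xi'\mid\cA]=y,\qquad\E[\psi(\xi')\mid\cA]=\widehat\psi(y),\qquad\E|\xi-\xi'|\le c\,\E\left[|x-y|+\widehat\psi(x)-\psi(\xi)\right].
\]
\end{lem}

\begin{proof}
The set $I$ is a finite union of maximal intervals on which $\widehat\psi$ is affine. The estimates below also hold conditionally on $\cA$, so we may assume that $y$ lies in a single such interval $J$. Let $\ell\ge\widehat\psi$ be the affine function equal to $\widehat\psi$ on $J$, and let $T:=\{\psi=\ell\}\subset J$.

The set $T$ contains the finite endpoints of $J$. If $J$ is unbounded, the hypothesis gives $T\supset[R,\infty)$. If $J$ is bounded, $\ell-\psi$ has positive slope on $[R,\infty)$. In both cases, inspecting each affine piece of $\ell-\psi\ge0$ gives a constant $c_1$ with
\[
\dist(z,T)\le c_1(\ell-\psi)(z)\qquad\text{for all }z\ge0.
\]
Let $\eta$ be the smallest point of $T$ nearest to $\xi$. The function $\ell-\widehat\psi$ is Lipschitz and vanishes at $y$, so
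\[
\E|\xi-\eta|\le c_1\E[\ell(x)-\psi(\xi)]\le c_2\,\E\left[|x-y|+\widehat\psi(x)-\psi(\xi)\right].
\]

Let $m:=\E[\eta\mid\cA]$, $a:=\max(T\cap[0,y])$ and $a':=\min(T\cap[y,\infty))$. Put $\zeta:=\eta\wedge a$ on $\{m>y\}$ and $\zeta:=\eta\vee a'$ elsewhere. Then $y$ lies between $m$ and $\E[\zeta\mid\cA]$. Choose an $\cA$-measurable $\theta\in[0,1]$ with $(1-\theta)m+\theta\E[\zeta\mid\cA]=y$. Let $\xi':=\zeta$ if $U\le\theta$, and $\xi':=\eta$ otherwise.

The variable $\xi'$ lies in $T$ and has conditional mean $y$, which gives both identities. The direction of the move from $\eta$ to $\xi'$ is determined by $\cA$. Therefore $\E|\xi'-\eta|=\E|y-m|\le\E|x-y|+\E|\xi-\eta|$, and the estimate follows.
\end{proof}

The choice of $\mu$ in the next proof is a step of facial reduction in the sense of \cite{BW}. Lemma~\ref{lem:step} is what makes one step sufficient.

\begin{prop}\label{prop:half}
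In the setting of Theorem~\ref{thm:half}, suppose there is $c_0$ with
\begin{equation}\label{eq:tail}
\E^\Q[(X_r-R)^+]\le c_0\err(\Q)\qquad\text{for all }\Q\in\cQ.
\end{equation}
Then the constraints admit recalibration.
\end{prop}

\begin{proof}
Add the constraints $-\E[(X_k-R)^+]\ge0$ for $1\le k\le r$. By Jensen's inequality and \eqref{eq:tail}, this leaves the feasible set unchanged and multiplies $\err$ by at most $1+nc_0$. It suffices to treat the enlarged system, for which we keep the same notation. Below, $c$ denotes constants independent of $X$. There are four steps.

\begin{enumerate}
\item Define
\[
A:=\{a\in\R^p:a\le G(\Q)-b\text{ for some }\Q\in\cQ\},\qquad\cK:=\{\mu:\mu\cdot a\le0\text{ for all }a\in A\}.
\]
The set $A$ is convex and contains $0$. The convex cone $\cK$ lies in $[0,\infty)^p$ and contains the unit vectors $e_1,\ldots,e_r$ of the added constraints. Choose $\mu$ in the relative interior $\ri\cK$, and define functions in $\cV$ by
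\[
\phi_{n+1}:=0,\qquad\psi_k:=\mu_k\cdot(g_k-b_k)+\phi_{k+1},\qquad\phi_k:=\widehat\psi_k.
\]
Adding a positive multiple of $e_k$ to $\mu$ keeps it in $\ri\cK$ and lowers the slope of $\psi_k$ on $[R,\infty)$. It changes neither $\psi_k$ on $[0,R]$ nor $\psi_j$ for $j>k$. Do this for $k=r,\ldots,1$ in turn, until the last slope of $\psi_k$ is below all its slopes on $[0,R]$. Then two distinct lines support $\psi_k$ from above at $R$. So $\phi_k$ has a kink at $R$ for every $k\le r$.

The construction in Lemma~\ref{lem:strong}, with $F=0$, gives $\phi_1(x_0)=\sup_\Q\mu\cdot(G(\Q)-b)=0$. By telescoping,
\begin{equation}\label{eq:tele}
-\mu\cdot(G(\Q)-b)=\sum_{k=1}^n\E^\Q[\phi_k(X_{k-1})-\psi_k(X_k)]\qquad\text{for all }\Q\in\cQ.
\end{equation}
The $k$th term is at least $\E^\Q[(\phi_k-\psi_k)(X_k)]\ge0$, so every term vanishes when $\Q$ is feasible. For $k>r$, some feasible law charges $\{X_k>R\}$, and $\phi_k-\psi_k$ is constant on $[R,\infty)$. Hence $\phi_k=\psi_k$ on $[R,\infty)$ for every $k>r$.

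\item Given $X$, enlarge the filtration to $(\cG_k)$ as in Proposition~\ref{prop:poly}, and put $X'_0:=x_0$. Construct $X'_k$ by Lemma~\ref{lem:step} with $\psi=\psi_k$, $\cA=\cG_{k-1}$, $\xi=X_k$ and $y=X'_{k-1}$. By Step~1 we can take $I=[0,R]$ for $k\le r$ and $I=[0,\infty)$ for $k>r$. The process $X'$ is a martingale for which each term of \eqref{eq:tele} vanishes. Iterating the estimate of the lemma gives
\begin{equation}\label{eq:face}
\mu\cdot(G(X')-b)=0,\qquad\max_k\E|X_k-X'_k|\le-c\,\mu\cdot(G(X)-b)\le c\|\mu\|_\infty\err(X).
\end{equation}

\item Let $A_0:=\{a\in A:\mu\cdot a=0\}$. We claim that $0\in\ri A_0$.

Any $a\in A$ can be written $a=G(X)-b-s$ with $s\ge0$. Obtain $s'$ from $s$ by setting to zero the coordinates at which $\mu$ is positive, and put $a':=G(X')-b-s'$. Since the $g_k$ are Lipschitz, \eqref{eq:face} gives
\[
a'\in A_0,\qquad|a-a'|\le-c\,\mu\cdot a.
\]
If the claim failed, there would be $\nu$ with $\nu\cdot a\le0$ on $A_0$ and $\nu\cdot a_0<0$ for some $a_0\in A_0$. By the last display, $\lambda:=\nu+c\|\nu\|_\infty\mu$ would lie in $\cK$. As $\mu\in\ri\cK$, we would have $\mu-\varepsilon\lambda\in\cK$ for small $\varepsilon>0$. But $(\mu-\varepsilon\lambda)\cdot a_0>0$, a contradiction.

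Consequently there is $\delta>0$ such that $-\delta a/|a|\in A_0$ for every non-zero $a\in A_0$.

\item Return to the given $X$ and the martingale $X'$ of Step~2. Obtain $a$ from $G(X')-b$ by setting to zero each positive coordinate at which $\mu$ vanishes. Then $a\in A_0$, $|a^-|=\err(X')$ and $\mu\cdot a^+=\mu\cdot a^-$. Since $a^+$ is supported where $\mu$ is positive, $|a|$ is at most a constant times $\err(X')$. By \eqref{eq:face}, $|a|\le c\err(X)$.

If $a=0$, take $Y=X'$. Otherwise Step~3 provides a martingale $\widetilde X$ with law in $\cQ$ and $G(\widetilde X)-b\ge-\delta a/|a|$. Realize it independently of everything so far. Toss an independent coin at time $1$, and let $Y=\widetilde X$ with probability $t:=|a|/(\delta+|a|)$ and $Y=X'$ otherwise. Then $Y$ is a martingale, and
\[
G(Y)-b\ge(1-t)a-t\delta a/|a|=0,\qquad\E|X'_n-Y_n|\le2x_0t\le c\err(X).
\]
Together with \eqref{eq:face}, this proves the proposition.\qedhere
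\end{enumerate}
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:half}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:penalty}, it suffices to show that the exempt constraints, taken alone, admit recalibration. In case (A) this is Proposition~\ref{prop:poly}, which also gives the uniform constant.

In case (B), first let $N=1$ and choose $R$ above $x_0$ and all strikes. We verify \eqref{eq:tail}. It is trivial if $r=0$ or $x_0=0$, so assume otherwise. We use two standard facts. A function $u$ on $[0,\infty)$ equals $K\mapsto\E[(\xi-K)^+]$ for some $\xi\ge0$ with mean $x_0$ if and only if it is convex, $u(0)=x_0$, $u(K)\ge(x_0-K)^+$ and $u(\infty)=0$. By Strassen's theorem \cite{Strassen}, such functions $u_1\le\cdots\le u_n$ are the call price functions of some $\Q\in\cQ$.

We claim that some call with maturity $j\ge r$ has ask price zero. Suppose not. Asks are non-negative by feasibility, so we can choose $\varepsilon>0$ below $x_0$ and below every ask with maturity at least $r$. Let $u_k$ be the call price functions of a feasible law. For $k\ge r$, replace $u_k(K)$ by
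\[
\max\{u_k(K),\ \varepsilon(1-K/(2R))\}.
\]
The new functions satisfy the conditions above and respect every bid and ask. The $r$th is positive at $R$, which contradicts the definition of $r$.

If $K$ is the strike of the call just found, then for all $\Q\in\cQ$,
\[
\E^\Q[(X_r-R)^+]\le\E^\Q[(X_j-K)^+]\le\err(\Q).
\]
So Proposition~\ref{prop:half} applies.

For general $N$, the exempt constraints split into one feasible system for each asset. Recalibrate the coordinates in turn. Each product extension preserves all martingales already present, and the errors add.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Clearly (iii) implies (ii). Also (ii) implies (i), because $\op=0$ for $F=(X_r-R)^+$.

Assume (i). For this $F$ and any $\lambda$, the functions $\phi_k$ built in Lemma~\ref{lem:strong} depend only on their first variable and lie in $\cV$. By Lemma~\ref{lem:weak}, they have least cost for that $\lambda$. Hence $\od$ is unchanged if we require $\phi_k\in\cV$ in \eqref{eq:D}. Concavity and pointwise order in $\cV$ are described by finitely many linear inequalities, so the restricted problem is a finite linear program. Its value $0$ is finite and therefore attained. Now \eqref{eq:test} gives \eqref{eq:tail}, and (iii) follows from Proposition~\ref{prop:half} and Lemma~\ref{lem:penalty}.
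\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply \eqref{eq:test} to the minimizer for $b$ given by Theorem~\ref{thm:main} and to laws feasible for $b'$. This gives $\op(b')\le\op(b)+HL|b-b'|$. Restricting the same minimizer to the mesh gives $\od_\Lambda\le\op$.

Conversely, let $(\lambda,\chi)$ be admissible for the mesh problem, and let $\psi_k,\phi_k$ be the functions of Lemma~\ref{lem:strong} for this $\lambda$. Since $\|\lambda\|_\infty\le HL$, the $\psi_k$ have a Lipschitz constant $c_1$ independent of $\lambda$ and $b$. Any $\xi$ in the definition of $\phi_k$ can be rounded randomly to $\Lambda$, keeping its mean and moving it by at most $\varepsilon$. Backward induction therefore gives $\phi_k\le\chi_k+(n-k+1)c_1\varepsilon$ on $\Lambda^{d+1}$. Thus
\[
\op\le D(\lambda)\le\chi_1(x_0,x_0,\ldots,x_{1-d})+nc_1\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

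\begin{proof}
(a) Let $P$ be the convex hull of the graph of $\gamma$, and let $z_0=(x_0,\gamma(x_0))$ be an extreme point of this compact set. With initial value $x_0$ and price $\gamma(x_0)$, the only feasible martingale is constant. So $\op=0$ for $f_1(y)=|y-x_0|$.

The hypothesis and Lemmas~\ref{lem:weak} and~\ref{lem:strong} give $\alpha\in[-H,H]$ and a concave function $\phi$ with
\[
\phi(x_0)=0,\qquad\phi(y)\ge|y-x_0|+\alpha(\gamma(y)-\gamma(x_0)).
\]
Its Lipschitz constant is bounded independently of $z_0$. It extends concavely to $\R^N$ with the same constant, so it has a uniformly bounded supergradient $\Delta$ at $x_0$. The vector $u(z_0):=(1+\operatorname{Lip}\gamma)(\Delta,-\alpha)$ then satisfies
\[
|z-z_0|\le u(z_0)\cdot(z-z_0)\qquad\text{for all }z\text{ in the graph of }\gamma.
\]
For distinct extreme points $z_0,z_1$, adding the two inequalities gives $2|z_1-z_0|\le(u(z_0)-u(z_1))\cdot(z_1-z_0)$. Hence $\|u(z_0)-u(z_1)\|_\infty\ge2$. Since $u$ is bounded, $P$ has finitely many extreme points. By convexity $\gamma(y)=\min\{t:(y,t)\in P\}$, which is piecewise affine.

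(b) The function $\gamma$ is affine near almost every point. Let $s(y_2,y_1)$ be its derivative in $y_1$. If $s(a,x)=s(a',x)$ for almost all triples $a<x<a'$, then $s(\cdot,x)$ is almost everywhere constant for almost every $x$. Integrating in $y_1$ would put $\gamma$ in the excluded form. So there are $a<x_0<a'$ and $J=[x_0-\delta,x_0+\delta]\subset(a,a')$, with $\delta>0$, such that $\gamma(a,\cdot)$ and $\gamma(a',\cdot)$ are affine on $J$ with different slopes.

For $0\le t\le\delta$, let $\Q_t$ be the martingale law with $X_1\in\{x_0\pm t\}$ and $X_2\in\{a,a'\}$. Quote at their $\Q_0$-prices the pay-off $\gamma$, the date-$1$ calls with strikes $x_0\pm\delta$, and the date-$2$ calls with strikes $a,x_0,a'$. A martingale matches the five calls exactly when $X_1\in J$ and $X_2\in\{a,a'\}$ almost surely. In that case
\[
\E[\gamma(X_2,X_1)\mid X_1]=\frac{a'-X_1}{a'-a}\gamma(a,X_1)+\frac{X_1-a}{a'-a}\gamma(a',X_1),
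\]
a quadratic polynomial in $X_1$ with leading coefficient $\alpha\ne0$. The calibration error is then $|\alpha|\operatorname{Var}(X_1)$. Thus $\Q_0$ is the only feasible law and $\op=0$, while $\E^{\Q_t}[F]=t$ and $\err(\Q_t)=|\alpha|t^2$. Letting $t\downarrow0$ in \eqref{eq:test} rules out an admissible pair of cost zero.
\end{proof}

\section{Discussion and Conclusion}

In finite-dimensional convex programming with everywhere finite data, affine constraints need only be feasible, while Slater's condition asks the others to hold strictly. Every expectation constraint is affine in the measure, yet Section~\ref{sec:gap} shows that this rule does not carry over to \eqref{eq:P}. Theorem~\ref{thm:main} restores it for Lipschitz data, with the exempt pay-offs in the role of the affine constraints. Theorem~\ref{thm:converse} shows that forward-starting, Asian and lookback options cannot in general play this role, although they are piecewise affine.

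Two questions remain. The constant $H$ in Proposition~\ref{prop:poly} is a product over the quoted maturities, and we have not determined its best possible growth in their number. We also have no analogue of Theorem~\ref{thm:half} for basket and spread options on an unbounded state space.

{\small
\begin{thebibliography}{99}

\bibitem{ABPS} {\sc B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, and W.~Schachermayer}, {\em A model-free version of the fundamental theorem of asset pricing and the super-replication theorem}, Math. Finance, 26 (2016), pp.~233--251.

\bibitem{BYZ} {\sc E.~Bayraktar, Y.~Zhang, and Z.~Zhou}, {\em A note on the fundamental theorem of asset pricing under model uncertainty}, Risks, 2 (2014), pp.~425--433.

\bibitem{BHP} {\sc M.~Beiglb\"ock, P.~Henry-Labord\`ere, and F.~Penkner}, {\em Model-independent bounds for option prices---a mass transport approach}, Finance Stoch., 17 (2013), pp.~477--501.

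\bibitem{BW} {\sc J.~M. Borwein and H.~Wolkowicz}, {\em Regularizing the abstract convex program}, J. Math. Anal. Appl., 83 (1981), pp.~495--530.

\bibitem{BNstate} {\sc B.~Bouchard and M.~Nutz}, {\em Weak dynamic programming for generalized state constraints}, SIAM J. Control Optim., 50 (2012), pp.~3344--3373.

\bibitem{BN} {\sc B.~Bouchard and M.~Nutz}, {\em Arbitrage and duality in nondominated discrete-time models}, Ann. Appl. Probab., 25 (2015), pp.~823--859.

\bibitem{BJ} {\sc M.~Br\"uckerhoff and N.~Juillet}, {\em Instability of martingale optimal transport in dimension $d\ge2$}, Electron. Commun. Probab., 27 (2022).

\bibitem{BFHMO} {\sc M.~Burzoni, M.~Frittelli, Z.~Hou, M.~Maggis, and J.~Ob{\l}\'oj}, {\em Pointwise arbitrage pricing theory in discrete time}, Math. Oper. Res., 44 (2019), pp.~1034--1057. Numbering as in arXiv:1612.07618.

\bibitem{BFM} {\sc M.~Burzoni, M.~Frittelli, and M.~Maggis}, {\em Model-free superhedging duality}, Ann. Appl. Probab., 27 (2017), pp.~1452--1477.

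\bibitem{CMS} {\sc G.~Carlier, H.~Malamut, and M.~Sylvestre}, {\em Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization}, arXiv:2511.16211.

\bibitem{CKT} {\sc P.~Cheridito, M.~Kupper, and L.~Tangpi}, {\em Duality formulas for robust pricing and hedging in discrete time}, SIAM J. Financial Math., 8 (2017), pp.~738--765.

\bibitem{Clarke} {\sc F.~H. Clarke}, {\em Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{DH} {\sc M.~H.~A. Davis and D.~G. Hobson}, {\em The range of traded option prices}, Math. Finance, 17 (2007), pp.~1--14.

\bibitem{Hoffman} {\sc A.~J. Hoffman}, {\em On approximate solutions of systems of linear inequalities}, J. Research Nat. Bur. Standards, 49 (1952), pp.~263--265.

\bibitem{Kahale} {\sc N.~Kahal\'e}, {\em Superreplication of financial derivatives via convex programming}, Management Sci., 63 (2017), pp.~2323--2339.

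\bibitem{KNS} {\sc A.~V. Kolesnikov, A.~V. Novikova, and K.~O. Sokolov}, {\em Duality for a martingale transport problem with moment constraints}, arXiv:2609.03187.

\bibitem{Laraki} {\sc R.~Laraki}, {\em On the regularity of the convexification operator on a compact set}, J. Convex Anal., 11 (2004), pp.~209--234.

\bibitem{Miller} {\sc C.~W. Miller}, {\em A duality result for robust optimization with expectation constraints}, arXiv:1610.01227 (2016).

\bibitem{NPX} {\sc A.~Neufeld, A.~Papapantoleon, and Q.~Xiang}, {\em Model-free bounds for multi-asset options using option-implied information and their exact computation}, arXiv:2006.14288.

\bibitem{Sion} {\sc M.~Sion}, {\em On general minimax theorems}, Pacific J. Math., 8 (1958), pp.~171--176.

\bibitem{Strassen} {\sc V.~Strassen}, {\em The existence of probability measures with given marginals}, Ann. Math. Statist., 36 (1965), pp.~423--439.

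\bibitem{CMK} {\em Uniqueness and dual attainment for constrained Monge--Kantorovich problems}, arXiv:2612.49579.

\end{thebibliography}
}
\end{document}
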